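# Long Steps for Sparse Bayesian Learning on Fine Grids: An Exponential Speed-Up over Mixtures of EM and $p$-SBL for Generic Line Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard sparse Bayesian learning (SBL) algorithms update each hyperparameter from three numbers: its current value, a data power and a model power. Experiments of Balaji, Chen, Cabric and Rao suggest that learned rules of this form can outperform the classical majorization-minimization (MM) rules. We prove that the advantage can be exponential. Consider a uniform linear array, a uniform grid of $M$ spatial frequencies, fixed data, and a smooth initialization of bounded total power. We first show that mixtures of the EM and $p$-SBL updates, with arbitrary weights in every iteration, need $\Omega(M^{1/3})$ iterations to reach a nonzero line spectrum at the accuracy of the grid. We then give an explicit three-input rule that alternates short steps with geometrically growing long steps. For almost every data matrix, suitable schedule constants and almost every initialization in a finite-dimensional family, it reaches a strict local minimum of the gridless SBL objective at the accuracy of the grid in $O(\log^2M)$ iterations. This holds for any number of snapshots and needs no separation condition. The constants depend on the data but not on $M$. The same rate holds for analytic dictionaries on a torus and analytic coercive objectives whose KKT points are nondegenerate.

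## I. Introduction

In the multiple measurement vector model one observes

$$\mathbf y_l=\mathbf\Phi\mathbf x_l+\mathbf n_l,\qquad l=1,\dots,L,\tag{1}$$

where the $\mathbf x_l$ are jointly sparse and the noise has variance $\sigma^2>0$. In array processing the $M$ columns of $\mathbf\Phi\in\mathbb C^{N\times M}$ sample a smooth family $\phi(\theta)$. Accurate localization calls for large $M$. Neighboring columns are then nearly equal, and an iterative algorithm is slow to tell them apart.

*MM and learned SBL rules:* SBL [2], [3] estimates a variance $\gamma[i]$ for each column. Balaji *et al.* [1] showed that expectation maximization (EM) and a family of multiplicative updates, called $p$-SBL, decrease a common majorizer. They learned convex combinations of these updates. They also trained a network that applies one scalar function of three inputs to every coordinate, with a different function in each iteration. Its advantage over the MM rules is empirical.

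Other fast SBL methods select columns sequentially [4], refine the grid [5], or use a line search [6]. These operations lie outside the three-input architecture.

*Optimization over measures:* For convex problems on fine grids, Chizat [7] proved that multiplicative updates have error $O(\log J/J)$ after $J$ iterations, or $O(\log J/J^2)$ with momentum, and that these rates are essentially tight for those methods. Linear rates are known under nondegeneracy assumptions for methods that move particles [8] or insert new points [9]. Such methods differentiate or maximize over $\theta$. To our knowledge, no mesh-independent rate faster than polynomial was known for a coordinatewise update on a fixed grid.

*Long steps:* Several short steps followed by one long step is a known device for stiff differential equations [10] and multiscale optimization [11]. The closest result in mechanism is that of Davis, Drusvyatskiy and Jiang [12]. They use adaptive long steps to obtain nearly linear local convergence for finite-dimensional functions with quartic growth. Geometrically growing mirror-descent steps appear in [13]. We borrow these ideas. In our setting the schedule must be fixed in advance, the estimates must be uniform in the number of variables, and the objective is nonconvex.

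This paper addresses two questions. *How fast can the best combination of the classical updates be? Can another rule with the same three inputs be provably much faster?* Our contributions are as follows.

1. For the uniform linear array (ULA) and a smooth initialization, every algorithm in the MM family of [1] stays at error $\Omega(J^{-2})$ from every nonzero line spectrum on sufficiently fine grids (Theorem 1). The weights may be tuned to the data.
2. We give a three-input rule that reaches error $O(\varepsilon)$ from a strict local minimum in $O(\log^2(1/\varepsilon))$ iterations, uniformly over fine grids (Theorem 2). The result assumes an analytic problem with nondegenerate KKT points, suitable schedule constants and a generic initialization. It does not assume a start near a solution.
3. For the ULA, the nondegeneracy assumption holds for almost every data matrix, for all $N\ge2$ and $L\ge1$ (Theorem 3).

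### A. Notation and Outline

Operations on vectors are elementwise, and $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the dictionary family and the data, but never on $M$, $J$ or $\varepsilon$.

Section II sets up the problem. Section III gives the lower bound, Section IV the new rule, and Section V the separation for the ULA. Proofs are in the appendices.

## II. Sparse Bayesian Learning on a Fine Grid

Let $\Theta=(\mathbb R/2\pi\mathbb Z)^d$, and let $\phi:\Theta\to\mathbb C^N$ be real analytic with $|\phi|=1$. The columns of $\mathbf\Phi$ are $\phi(\theta_i)$, where $\theta_1,\dots,\theta_M$ is the uniform grid with $M^{1/d}$ points per axis. The ULA has $d=1$, $N\ge2$ and

$$\phi(\theta)=N^{-1/2}\big(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(N-1)\theta}\big)^T.$$

Put $\psi=\phi\phi^H$, and let $\mathcal E$ be the real span of the $\psi(\theta)$. For a nonnegative measure $\mu$, let $R(\mu)=\int\psi\,d\mu$. These matrices form a closed convex cone $\mathcal C\subset\mathcal E$. We identify $\gamma$ with $\sum_i\gamma[i]\delta_{\theta_i}$.

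With $Y=[\mathbf y_1,\dots,\mathbf y_L]$ and $S_y=YY^H/L$, the SBL objective is $f(\gamma)=F(R(\gamma))$, where

$$F(R)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S_y),\qquad \Sigma=\sigma^2I+R.\tag{2}$$

Gridless SBL minimizes $F$ over $\mathcal C$. The data and model terms are

$$T_1(\theta)=\phi^H\Sigma^{-1}S_y\Sigma^{-1}\phi,\qquad T_2(\theta)=\phi^H\Sigma^{-1}\phi .$$

Taking gradients in $\mathcal E$, we have

$$g_R(\theta):=\langle\nabla F(R),\psi(\theta)\rangle=T_2(\theta)-T_1(\theta).$$

### A. Classical SBL Algorithms

Write an update as $\gamma'=\chi\gamma$, and put $r=T_1/T_2$. The algorithms of [1] have the following gains $\chi$.

1. *$p$-SBL:* $\chi=r^p$ with $0<p\le1$. Tipping's update is $p=1$.
2. *EM-SBL:* $\chi=1+\gamma T_2(r-1)$.
3. *Combined majorizers:* give weight $a\in(0,1]$ to the EM majorizer and $1-a$ to the $p$-SBL majorizer. The minimizer has the positive gain solving
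$$\chi-1-\gamma T_2(r-1)+\tfrac{2(1-a)}a\,\gamma T_2(\chi^2-r)=0.\tag{3}$$
The case $a=0$ is $p$-SBL with $p=1/2$.

For $\alpha\in(0,1]$, let $\mathcal M_\alpha$ be the class of algorithms that use, in each iteration, a finite convex combination of these updates with $a\ge\alpha$ in (3). The weights and exponents are shared by all coordinates. They may depend arbitrarily on the iteration, the data and $M$.

All algorithms in this paper start from

$$\gamma_0[i]=M^{-1}e^{-\langle W_0,\psi(\theta_i)\rangle},\qquad W_0\in\mathcal E,\quad |W_0|\le1.\tag{4}$$

The flat initialization is $W_0=0$.

### B. Nondegenerate Solutions

A point $R_*\in\mathcal C$ is a *KKT point* if $g_*:=g_{R_*}\ge0$ and $\langle\nabla F(R_*),R_*\rangle=0$. Every measure representing it is then supported on $\mathcal S=\{g_*=0\}$.

**Definition 1.** A KKT point is *nondegenerate* in either of two cases.

- *Line spectrum.* $\mathcal S=\{\omega_1,\dots,\omega_k\}$ with $k\ge0$, and $R_*=\sum_sm_s^*\psi(\omega_s)$ with all $m_s^*>0$. Each $G_s=\nabla^2g_*(\omega_s)$ is positive definite. The Hessian $H$ of $(m,v)\mapsto F(\sum_sm_s\psi(v_s))$ at $(m^*,\omega)$ is nonsingular.
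- *Diffuse spectrum.* $R_*$ is interior to $\mathcal C$, so that $\nabla F(R_*)=0$, and $H=\nabla^2F(R_*)$ is nonsingular.

It is a *nondegenerate minimum* if $H\succ0$.

The first case follows the nondegeneracy conditions of [14], [8]. We measure the error by

$$\operatorname{err}(\mu)=|R(\mu)-R_*|^2+\int\operatorname{dist}(\theta,\mathcal S)^2\,d\mu(\theta),$$

with $\operatorname{dist}(\theta,\emptyset)=1$. Rounding a line spectrum to the grid gives error $O(M^{-2/d})$. We call this the *accuracy of the grid*.

**Lemma 1.** *A nondegenerate KKT point is isolated among the KKT points. If it is a nondegenerate minimum and $R(\mu)$ is close enough to $R_*$, then*

$$c\operatorname{err}(\mu)\le F(R(\mu))-F(R_*)\le C\operatorname{err}(\mu).$$

*In particular, it is a strict local minimum of $F$ on $\mathcal C$.*

*Proof.* See Appendix A.

## III. The Limit of Learning Within the MM Family

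**Theorem 1.** *Consider the ULA and any $Y\ne0$. There is a constant $C$, depending only on $Y$ and $\sigma^2$, with the following property. For every $\alpha$, every algorithm in $\mathcal M_\alpha$ started from (4), every $J\ge1$ and every $M\ge C(J^3+J^2/\alpha)$,*

$$\max_i\gamma_J[i]\le CJ/M.\tag{5}$$

*Consequently, for each nonzero line spectrum $R_*$, and with constants that also depend on $R_*$,*

$$\operatorname{err}(\gamma_J)\ge c/J^2.\tag{6}$$

*Proof.* See Appendix B.

*Remarks:*

1. The bound holds for all weights, so it applies to every way of training them.
2. By Lemma 1, (6) also bounds the objective gap of any iterate near a nondegenerate minimum.
3. The theorem concerns $\mathcal M_\alpha$. It does not cover every conceivable step that decreases a majorizer, and we do not claim that its exponents are sharp.

## IV. A Three-Input Rule with Long Steps

### A. The Update Rule

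The rule has two parameters in each iteration:

$$\boxed{\ \gamma_{j+1}=\gamma_j\,(M\gamma_j)^{-p_j/t_j}\exp\!\big(p_j\,[T_1(\gamma_j)-T_2(\gamma_j)]\big).\ }\tag{7}$$

This is an exponentiated gradient step [15] with an entropy penalty of weight $1/t_j$. It applies one scalar function of $(\gamma[i],T_1[i],T_2[i])$ to every coordinate, and $M$ enters only as the unit of $\gamma$. It does not use the locations $\theta_i$ or the order of the columns.

### B. The Schedule

Fix constants $\beta,t_0,\eta,J_0$. A *short step* has $p=\eta$ and a *long step* has $p=\beta t$. Begin with $J_0$ short steps at $t=t_0$. Then repeat this cycle:

1. Take $\lceil(\log t)/(\beta\eta)\rceil$ short steps.
2. Take one long step.
3. Replace $t$ by $(1+\beta^2)t$.

Given a target $\varepsilon$, stop after the short steps of the last cycle with $t\le1/\varepsilon$.

**Theorem 2.** *Assume that all KKT points of $F$ are nondegenerate. Choose $\beta$ sufficiently small, then $t_0$ sufficiently large, and then $\eta$ sufficiently small. For almost every $W_0$ in (4) and every sufficiently large $J_0$, there exist a nondegenerate minimum $R_*$ and constants $C,\varepsilon_0$ such that the following holds.*

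*For every $\varepsilon\le\varepsilon_0$ and every grid with $M\ge\varepsilon^{-d/2}$, the schedule stops after*

$$J\le C\log^2(1/\varepsilon)$$

*iterations, and*

$$\operatorname{err}(\gamma_J)\le C\varepsilon,\qquad 0\le f(\gamma_J)-F(R_*)\le C\varepsilon .$$

*Proof.* See Appendix C.

*Remarks:*

1. The same sequence $(p_j,t_j)$ works on all these grids. The conditions on its constants are one-sided, so one choice also serves any finite collection of instances that satisfy the hypothesis.
2. The proof uses only the following properties. The map $\psi$ is analytic and spans a finite-dimensional space $\mathcal E$, some linear functional equals $1$ on every $\psi(\theta)$, and $F$ is analytic near $\mathcal C$ with bounded sublevel sets in $\mathcal C$. The theorem therefore holds for every such problem, with $-g_R$ in place of $T_1-T_2$. If $F$ is convex, every $W_0$ works. For nondegenerate nonnegative sparse deconvolution with finitely many analytic measurements, this gives the rate $e^{-c\sqrt J}$ down to the accuracy of the grid, in place of the polynomial rates in [7].
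3. We do not claim that a long step decreases $f$. The error bound is read after the short steps.

***Beamforming Interpretation:*** At stage $t$, the spectrum has a peak of width about $t^{-1/2}$ near each line. Short steps adjust the power of each peak until the data and model terms balance there. Any remaining mismatch at the peak would be multiplied by $\beta t$ in the long step, so it must first be reduced to $O(1/t)$. This takes $O(\log t)$ iterations. The long step then uses the slope of $T_1-T_2$ to steer the peak and its curvature to narrow it.

## V. Results for the Uniform Linear Array

**Theorem 3.** *Consider the ULA with any $N\ge2$, $L\ge1$ and $\sigma^2>0$. For Lebesgue-almost every $Y\in\mathbb C^{N\times L}$, all KKT points of (2) are nondegenerate.*

*Proof.* See Appendix D.

Thus the hypothesis of Theorem 2 holds with probability one under (1) with complex Gaussian noise, whatever the locations and amplitudes of the sources.

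**Corollary 1.** *Consider the ULA and almost any $Y$, with the schedule and initialization chosen as in Theorem 2. For all large $M$, rule (7) reaches error $O(M^{-2})$ from a strict local minimum $R_*$ in $O(\log^2M)$ iterations. If $R_*$ is a nonzero line spectrum and $\alpha$ is fixed, every algorithm in $\mathcal M_\alpha$ started from (4) needs $\Omega(M^{1/3})$ iterations to do so.*

*Proof.* Apply Theorems 2 and 3 with $\varepsilon=M^{-2}$. For $J\le cM^{1/3}$, Theorem 1 gives error at least $cM^{-2/3}$. ∎

*Remark:* The separation occurs on an open set of data, up to a null set, for every $N\ge2$ and $L\ge1$. To see this, take $S_y=s\psi(\omega)$ with $s>\sigma^2$. Then $R=0$ is not a KKT point.

Nor can $g_R$ vanish identically. Pairing $\nabla F=0$ with the Toeplitz matrix $\Sigma$ would give $sT_2(\omega)=N$, while $g_R(\omega)=0$ gives $sT_2(\omega)=1$. By compactness, both exclusions persist for nearby $Y$ on the bounded sublevel set that contains $R_*$.

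## VI. Conclusion and Future Work

For generic ULA data whose limiting solution is a nonzero line spectrum, an explicit rule with the classical three inputs reaches the accuracy of the grid in $O(\log^2M)$ iterations. Mixtures of EM and $p$-SBL need a power of $M$.

The guarantee concerns a local minimum. Its constants are not uniform in the data and may be large for close sources or high signal-to-noise ratio. We have not tested the schedule numerically. Explicit bounds on the constants, and the question of whether the second logarithm is necessary, remain open.

## Appendix A: Proof of Lemma 1

The diffuse case follows from the inverse function theorem and Taylor's formula. Consider a line spectrum.

The $\psi(\omega_s)$ are linearly independent, since a relation $\sum a_s\psi(\omega_s)=0$ would put $(a,0)$ in the kernel of $H$. Hence the measure representing $R_*$ is unique. If $R(\mu)\to R_*$, then $\mu$ converges weakly to it.

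At a nearby KKT point, $g_R$ is $C^2$-close to $g_*$. It has at most one zero near each $\omega_s$ and no others. That KKT point is therefore a critical point of $(m,v)\mapsto F(\sum m_s\psi(v_s))$ near $(m^*,\omega)$. Since $H$ is nonsingular, it equals $R_*$.

Next, put $Q=\int\operatorname{dist}(\theta,\mathcal S)^2d\mu$. We have $g_*\asymp\operatorname{dist}(\cdot,\mathcal S)^2$ and

$$F(R)-F(R_*)=\int g_*\,d\mu+\tfrac12\nabla^2F(R_*)[R-R_*,R-R_*]+o(|R-R_*|^2).$$

This gives the upper bound. For the lower bound, note that

$$H[(a,b),(a,b)]=\nabla^2F(R_*)[X,X]+\sum_sm_s^*b_s^TG_sb_s,\tag{8}$$

where

$$X=X(a,b)=\sum_s\big(a_s\psi(\omega_s)+m_s^*D\psi(\omega_s)b_s\big).$$

Take balls of a small fixed radius $\tau$ around the $\omega_s$. On ball $s$, let $\mu$ have mass $m_s^*+a_s$, mean $\omega_s+b_s$ and total variance $V_s$. Let $Q_0$ be the part of $Q$ outside the balls. Then

$$Q\asymp|b|^2+\sum_sV_s+Q_0,\qquad R-R_*=X(a,b)+O_\tau(Q+|a||b|).$$

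Expanding $g_*$ on the balls gives

$$F(R)-F(R_*)\ge\tfrac12H[(a,b),(a,b)]+c\sum_sV_s+cQ_0-C\tau Q-o(|a|^2+Q).$$

For small $\tau$, this is at least $c(|a|^2+Q)\ge c\operatorname{err}(\mu)$. ∎

## Appendix B: Proof of Theorem 1

The main step is an inequality of Nikolskii type, in the spirit of those for generalized polynomials [16].

**Step 1: Bounds on the gains.** Since $\gamma T_2\le1$, the EM and $p$-SBL gains lie between $1$ and $r$. The solution of (3) lies between the EM gain and $\sqrt r$. Hence every gain in $\mathcal M_\alpha$ lies between $1$ and $r$.

The majorizer of [1, Theorem 1] gives

$$f(\chi\gamma)-f(\gamma)\le\sum_i\big(\gamma T_2(\chi-1)(\chi-r)/\chi\big)[i]\le0,$$

with zero coordinates handled by continuity. The iterates therefore remain in a bounded sublevel set, and $\sum_i\gamma_j[i]\le B$ for a constant $B$. It follows that $c\le T_2\le C$ and $T_1\le C$ along the run. By (3), the EM and combined-majorizer gains are $1+O(\gamma[i]/\alpha)$.

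The functions $T_1,T_2$ are trigonometric polynomials of degree at most $N-1$ with bounded coefficients. Hence each $r_j$ extends holomorphically to a fixed strip $|\operatorname{Im}z|\le y_0\le1$, on which $|r_j|\le C$.

**Step 2: A subharmonic model.** In iteration $j$, let $a_{j,p}$ be the weight of $p$-SBL and $a_j$ the total weight of the other updates. Define

$$\Gamma_j(z)=a_j+\sum_pa_{j,p}|r_j(z)|^p,\qquad \rho_n(z)=\big|e^{-\langle W_0,\psi\rangle(z)}\big|\prod_{j<n}\Gamma_j(z).$$

Since $\Gamma_j\ge a_j$, Step 1 gives

$$\gamma_n[i]=\frac{\rho_n(\theta_i)}M\prod_{j<n}\big(1+O(\gamma_j[i]/\alpha)\big).\tag{9}$$

Sums and products of log-subharmonic functions are log-subharmonic. For $1\le n\le J$, the function $\rho_n$ is thus continuous, periodic, log-subharmonic and at most $C^n$ on the strip.

Put $I(y)=\frac1{2\pi}\int_0^{2\pi}\rho_n(x+\mathrm iy)\,dx$. For every real $\lambda$, the function $e^{\lambda y}\rho_n$ is subharmonic, so $e^{\lambda y}I(y)$ is convex. Hence $I$ is log-convex, and

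$$I(y)\le C(1+I(0))\qquad\text{for }|y|\le y_0/n.$$

The submean inequality on discs of radius $y_0/n$ yields

$$S_n:=\max_{x\in\mathbb R}\rho_n(x)\le C_1n\,(1+I(0)).\tag{10}$$

**Step 3: Passing to the grid.** Each $T_1$ equals $e^{-\mathrm i(N-1)\theta}$ times a nonzero polynomial in $e^{\mathrm i\theta}$ with at most $2N-2$ roots $\zeta$. Away from the roots,

$$|(\log\Gamma_j)'|\le|(\log r_j)'|\le C+\sum_\zeta|e^{\mathrm i\theta}-\zeta|^{-1}.$$

Call a grid cell bad if it contains a point with $|e^{\mathrm i\theta}-\zeta|<\tau$ for a root from some iteration $j<n$. The bad cells have total length at most $Cn(\tau+1/M)$. On the other cells, $|(\log\rho_n)'|\le Cn/\tau$. If $M\ge Cn/\tau$, it follows that

$$I(0)\le\frac2M\sum_i\rho_n(\theta_i)+Cn\tau S_n .$$

Take $\tau=c/n^2$ with $c$ small, which is allowed because $M\ge CJ^3$. Substituting in (10) and absorbing the last term gives

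$$S_n\le2C_1n\Big(1+\frac2M\sum_i\rho_n(\theta_i)\Big).\tag{11}$$

**Step 4: Induction.** Let $C_2=\max\{3,\,4C_1(1+4B)\}$. Suppose that $\max_i\gamma_j[i]\le C_2J/M$ for all $j<n$. This holds for $n=1$ by (4).

Since $M\ge CJ^2/\alpha$, the product in (9) lies in $[1/2,2]$. Hence $M^{-1}\sum_i\rho_n(\theta_i)\le2B$, and (11) gives

$$\max_i\gamma_n[i]\le2S_n/M\le C_2J/M.$$

This proves (5).

Finally, let $m=\operatorname{tr}R_*>0$. If $\sum_i\gamma_J[i]<m/2$, then $|R-R_*|\ge c$. Otherwise, by (5), the grid points within distance $c/J$ of the finite set $\mathcal S$ carry mass at most $m/4$. Mass at least $m/4$ lies farther away. In both cases (6) follows. ∎

## Appendix C: Proof of Theorem 2

Let $\nu$ be the uniform probability measure on the grid. We also allow $M=\infty$, meaning normalized Lebesgue measure. The iterates of (7) are the measures $\mu=e^{-\langle W,\psi\rangle}\nu$, where

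$$W'=(1-p/t)W+p\nabla F(R).\tag{12}$$

Put

$$Z=W/t,\qquad h=\langle Z,\psi\rangle,\qquad q=g_R-h.$$

Then $\mu=e^{-th}\nu$, and one step reads

$$Z'=Z+\frac pt\big(\nabla F(R)-Z\big),\qquad \mu'=e^{-pq}\mu.\tag{13}$$

Throughout, $t$ is large and $t\le M^{2/d}$.

### A. Peaks near a line spectrum

Let $R_*$ be a nondegenerate line spectrum, and put $Z_*=\nabla F(R_*)$. Choose small disjoint balls $B_s$ around the $\omega_s$, and then a small $\delta_0$. For $|Z-Z_*|\le\delta_0$:

- $h\ge c$ outside the balls;
- $cI\preceq\nabla^2h\preceq CI$ on each ball;
- $h$ has a unique minimizer $v_s$ in $B_s$, which lies in its inner half and is Lipschitz in $Z$.

Define

$$m_s=\mu(B_s),\quad w_s=m_s-m_s^*,\quad u_s=v_s-\omega_s,\quad e_s=q(v_s),\quad b_s=\nabla q(v_s).$$

Assume also $|w|\le\delta_0$.

Since $t\le M^{2/d}$, comparison of Riemann sums with integrals gives $\int_{B_s}e^{-at|\theta-v_s|^2}d\nu\asymp t^{-d/2}$ for each fixed $a>0$. Hence $m_s\asymp t^{-d/2}e^{-th(v_s)}$, and

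$$\int_{B_s}e^{ct|\theta-v_s|^2}d\mu\le C,\qquad |h(v_s)|\le\frac{C\log t}t,\qquad \mu\Big(\Theta\setminus\bigcup_sB_s\Big)\le e^{-ct}.\tag{14}$$

In particular, $R=\sum_sm_s\psi(v_s)+O(t^{-1/2})$.

The gradient of $(m,v)\mapsto F(\sum m_s\psi(v_s))$ has entries $g(v_s)$ and $m_s\nabla g(v_s)$, with $g$ evaluated at that atomic measure. Linearize it at $(m^*,\omega)$, and use (14) and $\nabla h(v_s)=0$. This gives

$$\begin{pmatrix}e\\(m_s^*b_s)_s\end{pmatrix}=H\begin{pmatrix}w\\u\end{pmatrix}+O\big(|w|^2+|u|^2+t^{-1/2}\big).\tag{15}$$

### B. One cycle

Suppose now that $H\succ0$. Let $A$ be its mass block and $\bar H$ the Schur complement of $A$. Both are positive definite. Put

$$P=\operatorname{diag}(m_s^*G_s),\qquad |u|_P^2=u^TPu,\qquad |e|_*^2=\sum_sm_s^*e_s^2.$$

The operators $A\operatorname{diag}(m^*)$ and $P^{-1}\bar H$ are self-adjoint and positive for $|\cdot|_*$ and $|\cdot|_P$, respectively. Let $2\lambda>0$ be a lower bound on their eigenvalues. Define

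$$\Omega_t=\big\{W:\ |Z-Z_*|<\delta,\ \ |w|<\delta,\ \ |u|_P<Kt^{-1/2}\big\}.$$

When $k=0$, only the first condition is present.

**Lemma 2.** *Choose $K$ large, then $\delta$ small, then $\beta$ small, then $t_0$ large. Let $\eta$ be small and $t_0\le t\le M^{2/d}$. If a cycle starts in $\Omega_t$, then $\operatorname{err}\le C/t$ after its short steps, and the cycle ends in $\Omega_{(1+\beta^2)t}$.*

*Proof.* Constants may depend on $K$ unless stated otherwise. They do not depend on $\delta,\beta,\eta,t$ or $M$.

*Short steps.* Suppose that

$$|Z-Z_*|\le2\delta,\qquad |w|\le\delta_0,\qquad |u|_P\le2Kt^{-1/2}.\tag{16}$$

Since $A$ is invertible and $\delta_0$ is small, (15) implies

$$|w|+|b|+|R-R_*|\le C(|e|+t^{-1/2}).\tag{17}$$

On $B_s$ we have

$$q(\theta)=e_s+b_s\cdot(\theta-v_s)+O(|\theta-v_s|^2).\tag{18}$$

Insert (18) in $R'-R=\int(e^{-\eta q}-1)\psi\,d\mu$. By (14), (17) and $2|e|t^{-1/2}\le|e|^2+1/t$,

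$$R'-R=-\eta\sum_sm_s^*e_s\psi(\omega_s)+\eta\,O(|e|^2+1/t).$$

By (13), $Z$ and $v$ move by $O(\eta/t)$. Since $e_s=\langle\nabla F(R)-Z,\psi(v_s)\rangle$, we obtain

$$e'=\big(I-\eta A\operatorname{diag}(m^*)\big)e+\eta\,O(|e|^2+1/t).$$

Initially $|e|_*\le C\delta$, by (15). While this bound holds, and for small $\delta$ and $\eta$,

$$|e'|_*\le(1-\lambda\eta)|e|_*+C\eta/t.\tag{19}$$

We check that these conditions persist. Inequality (19) preserves $|e|_*\le C\delta$ for large $t$. By (17), $|w|\le\delta_0/2$ before each step. A step changes the masses by $O(\eta)$, so $|w|\le\delta_0$ after it. The total movement of $Z$ and $u$ over all the short steps is at most

$$\zeta_t=\frac{C\log t}{\beta t}=o(t^{-1/2}).$$

Thus (16) holds throughout, by induction.

Take $\beta\le\lambda$. At the end of the short steps, (19) and (17) give

$$|e|\le C/t,\qquad |w|+|u|+|b|+|R-R_*|\le Ct^{-1/2}.\tag{20}$$

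Together with (14), this proves $\operatorname{err}\le C/t$.

*Long step: shape.* Now $Z'=(1-\beta)Z+\beta\nabla F(R)$. Increasing $t$ leaves $W$ unchanged and replaces $Z'$ by $Z^+=Z'/(1+\beta^2)$. Therefore

$$|Z^+-Z_*|\le(1-\beta)(\delta+\zeta_t)+C\beta t^{-1/2}+C\beta^2<\delta.$$

The same bound holds for $Z'$. The rescaling changes neither the masses nor the minimizers $v_s$.

*Long step: masses.* By (18) and (20), $|tq(\theta)|\le C(1+t|\theta-v_s|^2)$ on $B_s$. For small $\beta$, the exponential moment in (14) gives

$$m_s'=\int_{B_s}e^{-\beta tq}\,d\mu=m_s+O(\beta).$$

Hence $|w'|\le C\beta+Ct^{-1/2}<\delta$.

*Long step: positions.* We have $\nabla h'(v_s)=\beta b_s$ and $\nabla h'(v_s')=0$. Between these two points, $\nabla^2h'=G_s+O(\delta)$. Thus

$$u_s'=u_s-\beta\big(G_s^{-1}+O(\delta)\big)b_s.$$

Eliminating $w$ from (15) gives

$$(m_s^*b_s)_s=\bar Hu+O\big(|e|+|w|^2+|u|^2+t^{-1/2}\big).$$

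The constants in these two displays do not depend on $K$. By (20), $|e|+|w|^2+|u|^2\le t^{-1/2}$ once $t_0$ is large. Hence

$$|u'|_P\le(1-\lambda\beta)|u|_P+C_3\beta t^{-1/2},$$

where $C_3$ is independent of $K$.

Take $K\ge4C_3/\lambda$, and take $t_0$ so large that $\zeta_t\le\lambda\beta Kt^{-1/2}/4$. Then

$$|u'|_P\le(1-\lambda\beta/2)Kt^{-1/2}<K\big((1+\beta^2)t\big)^{-1/2}.$$

All three conditions are restored. ∎

*The diffuse case.* Let $R_*$ be a diffuse nondegenerate minimum. For $M=\infty$, the map $W\mapsto R(W)$ has derivative $-D(W)$, where

$$D(W)=\int\psi\otimes\psi\,d\mu\succ0.$$

It is a diffeomorphism onto the interior of $\mathcal C$. Indeed, $\int e^{-\langle W,\psi\rangle}d\nu+\langle W,R\rangle$ is strictly convex and coercive in $W$ for every interior $R$. Let $R(W_*)=R_*$.

Write (12) as $W'=W-pU(W)$, where

$$U(W)=W/t-\nabla F(R(W)),\qquad DU=I/t+\nabla^2F\,D.\tag{21}$$

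The operator $\nabla^2F(R_*)D(W_*)$ is self-adjoint and positive for the inner product defined by $D(W_*)$. Let $\Omega_t$ be a fixed small ball about $W_*$ in that norm.

For large $t$ and $M$, $U(W_*)$ is arbitrarily small. A short step is then a $(1-\lambda\eta)$-contraction of this ball into itself, for some $\lambda>0$, with a fixed point in its inner half. If $\beta\le\lambda/2$, the short steps end within $O(t^{-2})$ of the fixed point. There $U=O(t^{-2})$, so $\nabla F(R)=O(1/t)$ and $|R-R_*|=O(1/t)$. The long step moves $W$ by $O(1/t)$ and stays in the ball. The conclusion of Lemma 2 therefore holds in this case too, for large $M$.

### C. The initial steps

We first take $M=\infty$ and keep $t\ge1$ fixed. Let $\rho=e^{-\langle W,\psi\rangle}$ and

$$\mathcal F(W)=F(R(W))+\frac1t\int(\rho\log\rho-\rho)\,d\nu .$$

This function is analytic, and $\nabla\mathcal F=D(W)U(W)$.

Choose $F_0$ larger than $\mathcal F(W)$ for all $|W|\le1$ and $t\ge1$. If $\mathcal F(W)<F_0$, then $R(W)$ lies in the compact set

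$$\mathcal K=\{R\in\mathcal C:F(R)\le F_0+1\}.$$

Put $B=\max_{\mathcal K}|\nabla F|$ and $\mathcal X=\{|W|<1+tB,\ \mathcal F(W)<F_0\}$. By (12), a short step from $\mathcal X$ remains in the ball $|W|<1+tB$. On that ball $D(W)$ is uniformly positive definite. For $\eta$ small in terms of $t$, we get

$$\mathcal F(W')\le\mathcal F(W)-c_t\eta|U(W)|^2 .$$

Thus the step maps $\mathcal X$ into itself. Its Jacobian $I-\eta DU$ is nonsingular there for small $\eta$.

We use two published results.

- A bounded sequence converges if, for an analytic $\mathcal F$ and some $c>0$, it satisfies $\mathcal F(W_j)-\mathcal F(W_{j+1})\ge c|\nabla\mathcal F(W_j)||W_{j+1}-W_j|$, and equal consecutive values imply equal iterates [17].
- For a $C^1$ self-map of an open set with nonsingular Jacobian, the initial points whose orbits converge to a fixed point having an eigenvalue of modulus above $1$ form a null set [18].

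The operator $DU$ is similar to the symmetric operator $I/t+D^{1/2}\nabla^2F\,D^{1/2}$. Hence, for almost every $W_0$, the short steps converge to a point $W$ with

$$U(W)=0,\qquad R(W)\in\mathcal K,\qquad \nabla^2F+(tD)^{-1}\succeq0.\tag{22}$$

If $F$ is convex, the last condition is automatic and no $W_0$ is excluded.

By Lemma 1, $\mathcal K$ contains finitely many KKT points. We use common constants in Lemma 2 for the minima among them.

**Lemma 3.** *Let $K$ be sufficiently large. For all large $t$, every solution of (22) lies in the set $\Omega_t$ of a nondegenerate minimum.*

*Proof.* Take any sequence of solutions with $t\to\infty$. It suffices to prove the claim along a subsequence. Pass to one with $R\to R_*$.

Since $U=0$, we have $Z=\nabla F(R)\to Z_*$ and $\mu=e^{-tg_R}\nu$. The total masses are bounded, so $g_*\ge0$. Every weak limit of $\mu$ is supported on $\{g_*=0\}$. Thus $R_*$ is a KKT point, and it is nondegenerate by hypothesis.

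If it is diffuse, then $W\to W_*$. Condition (22) gives $\nabla^2F(R_*)\succeq0$, so $H\succ0$ and the claim follows.

If it is a line spectrum, then $w\to0$ and $u\to0$. Since $q\equiv0$ and $H$ is nonsingular, (15) gives $|u|_P\le C_4t^{-1/2}$, with $C_4$ independent of $K$. For $K>C_4$, the three conditions defining $\Omega_t$ eventually hold.

It remains to prove $H\succeq0$. For $\xi\in L^2(\mu)$ and $X_\xi=\int\xi\psi\,d\mu$, Bessel's inequality gives $\langle X_\xi,D^{-1}X_\xi\rangle\le\int\xi^2d\mu$. By (22),

$$\nabla^2F(R)[X_\xi,X_\xi]+\frac1t\int\xi^2d\mu\ge0.\tag{23}$$

Fix a direction $(a,z)$ in the masses and positions. Let $\bar\theta_s$ be the mean of $\mu$ on $B_s$. Take

$$\xi=a_s/m_s+t\,(G_sz_s)\cdot(\theta-\bar\theta_s)\quad\text{on }B_s,$$

and $\xi=0$ elsewhere.

Under the normalized restriction of $\mu$ to $B_s$, the vector $\sqrt t(\theta-v_s)$ converges to $\mathcal N(0,G_s^{-1})$ with all moments. This follows from Taylor's formula and dominated convergence. Therefore

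$$X_\xi\to X(a,z),\qquad \frac1t\int\xi^2d\mu\to\sum_sm_s^*z_s^TG_sz_s.$$

By (8), the limit of (23) is $H[(a,z),(a,z)]\ge0$. ∎

### D. Completion of the proof

Choose $K,\delta,\beta,t_0,\eta$ in this order. For $M=\infty$, almost every $W_0$ and every large $J_0$, Lemma 3 places $W_{J_0}$ in the open set $\Omega_{t_0}$ of a nondegenerate minimum.

For fixed $J_0$, the grid iterate $W_{J_0}$ and its masses $m_s$ converge to their continuum values as $M\to\infty$. Hence $W_{J_0}\in\Omega_{t_0}$ on all sufficiently fine grids. This includes all $M\ge\varepsilon^{-d/2}$ when $\varepsilon\le\varepsilon_0$.

Lemma 2 now applies to every cycle with $t\le1/\varepsilon$. The last such cycle has $t\ge1/(2\varepsilon)$, so the output satisfies $\operatorname{err}\le C\varepsilon$. Lemma 1 gives the bound on the objective. There are $O(\log(1/\varepsilon))$ cycles, each with $O(\log(1/\varepsilon))$ steps. ∎

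## Appendix D: Proof of Theorem 3

Here $\mathcal E$ is the space of Hermitian Toeplitz matrices, of dimension $2N-1$. The map $X\mapsto\langle X,\psi\rangle$ identifies it with the space $\mathcal T$ of real binary forms of degree $2N-2$ in $(\cos\frac\theta2,\sin\frac\theta2)$. Roots of forms are counted in the complex projective line.

By Carathéodory's theorem, each boundary point of $\mathcal C$ has a unique representing measure, with $k\le N-1$ atoms. All sets whose dimensions we count are semialgebraic.

**Step 1: The map to $T_1$.** Put $V=\Sigma^{-1}Y$, so that

$$T_1=\mathcal Q(V):=|V^H\phi|^2/L.$$

Multiply each entry of $\phi^HV$ by $e^{\mathrm i(N-1)\theta/2}$ and take real and imaginary parts. After scaling, this identifies $V$ with an arbitrary tuple of $2L$ real forms $x_l$ of degree $N-1$, and $\mathcal Q=\sum_lx_l^2$.

If the $x_l$ have no common root, two real linear combinations of them are coprime. By Sylvester's resultant theorem, the differential $(y_l)\mapsto2\sum x_ly_l$ is then onto $\mathcal T$. In particular, $D\mathcal Q(V)$ is onto whenever $\mathcal Q(V)$ is nonzero and has only simple roots.

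We also claim that

$$\dim\mathcal Q^{-1}(T)\le2NL-(2N-1)\qquad\text{for every }T.\tag{24}$$

The fiber over $0$ is a point. For $T\ne0$, write $x_l=b\tilde x_l$, where $b$ is the greatest common divisor. Since $b^2$ divides $T$, there are finitely many choices of $b$ up to scale. If the $\tilde x_l$ have degree $n\le N-1$, the preceding surjectivity shows that they range over a set of dimension at most $2L(n+1)-(2n+1)$. This is nondecreasing in $n$, which proves (24).

**Step 2: Exceptional pairs.** Consider all pairs $(R,g)\in\mathcal C\times\mathcal T$ such that $g\ge0$ and $g$ integrates to zero against a measure representing $R$. This set does not depend on $Y$. If $R$ is interior, then $g=0$. If $R$ has $k\le N-1$ atoms $\omega_s$, then

$$g(\theta)=\tilde g(\theta)\prod_{s=1}^k\sin^2\frac{\theta-\omega_s}2,\qquad\tilde g\ge0,\tag{25}$$

where $\tilde g$ lies in a space of dimension $2N-1-2k$. Each of these families of pairs has dimension $2N-1$.

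Call a pair *exceptional* if either of the following holds:

- $R$ is on the boundary and $\tilde g$ is not strictly positive;
- the form $T_2-g$, with $T_2$ computed from $R$, has zero discriminant.

The first condition places $\tilde g$ on the boundary of a convex cone, so it defines a set of dimension at most $2N-2$.

So does the second. For interior $R$, the map $R\mapsto T_2$ is the gradient of $\log\det(\sigma^2I+R)$, whose Hessian is negative definite. It is therefore a local diffeomorphism, and the preimage of the discriminant hypersurface has dimension at most $2N-2$.

For a fixed boundary point $R$, choose $g_1$ of the form (25) with no root in common with $T_2$. This is possible because $T_2(\omega_s)>0$. The rational function $T_2/g_1$ has finitely many critical values, so $T_2-sg_1$ has simple roots for all but finitely many $s$. The discriminant of $T_2-g$ is thus a nonzero polynomial in $\tilde g$, as required.

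If $Y$ has a KKT point whose pair $(R,g_R)$ is exceptional, then

$$Y=(\sigma^2I+R)V\qquad\text{with}\qquad V\in\mathcal Q^{-1}(T_2-g_R).$$

By (24), such $Y$ form a set of dimension at most

$$(2N-2)+2NL-(2N-1)=2NL-1.$$

This set is null. Outside it, $D\mathcal Q(V)$ is onto at every KKT point. Moreover, at every boundary KKT point, $g_R$ vanishes exactly at the atoms and has positive second derivative there.

**Step 3: Nonsingularity of $H$.** Fix $1\le k\le N-1$. For positive masses $m_s$ and distinct positions $v_s$, define

$$\Xi(m,v,Y)=\big(g_R(v_s),g_R'(v_s)\big)_{s\le k},\qquad R=\sum_sm_s\psi(v_s).$$

Restrict $\Xi$ to the open set where $D\mathcal Q(\Sigma^{-1}Y)$ is onto. Values and first derivatives at $k\le N-1$ points are independent functionals on $\mathcal T$. Varying $Y$ alone therefore shows that $\Xi$ is a submersion.

By the parametric form of Sard's theorem, for almost every $Y$ the Jacobian of $\Xi$ in $(m,v)$ is nonsingular at every zero in this set. At a zero, this Jacobian equals $H$ after its derivative rows are multiplied by the positive masses.

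The same argument applied to $(R,Y)\mapsto\nabla F(R)$ treats interior points, and $k=0$ needs no Hessian condition. Removing these finitely many null sets proves the theorem. ∎
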